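\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}[0,\infty)}

\begin{document}
\begin{frontmatter}

\title{Sharp maximal correlation conditions in stable functional limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stationary sequences with regularly varying tails of index $\alpha\in[1,2)$, Poisson convergence of the extremes is known to imply the stable functional limit theorem when the maximal correlation coefficients satisfy $\sum_i\rho(2^i)<\infty$. We show that this rate cannot be weakened. However, if the number of high exceedances has bounded moments of some order above $\alpha$, then $\rho$-mixing with no rate suffices. If it has bounded variance, it suffices that $\rho(n)<|\cos(\pi/\alpha)|$ for a single $n$, and this constant is optimal. We also show that a functional limit theorem with a regularly varying normalization of index $1/\alpha$ passes, in the $M_1$ topology, from stationary innovations to linear processes with nonnegative coefficients in $\ell^r$, where $r\le1$ and $r<\alpha\le2$, as soon as $\rho(n)<\Gamma(1-\frac{r}{2\alpha})^2/\Gamma(1-\frac r\alpha)$ for a single $n$. No assumption on the marginal law is needed here, and in this generality the constant is again optimal.
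\end{abstract}
\begin{keyword}
stable L\'evy processes\sep functional limit theorem\sep linear processes\sep $\rho$-mixing\sep Helson--Szeg\H{o} theorem

\MSC 60F17\sep 60G10\sep 60G52
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\{\xi_j\colon j\in\Z\}$ be a strictly stationary sequence and let
\begin{equation}\label{e:lin}
Z_j=\sum_{k\in\Z}a_k\xi_{j-k},\qquad A=\sum_{k\in\Z}a_k,
\end{equation}
be a linear process with these innovations. We ask how much dependence is allowed if the partial sums of the $\xi_j$ are to satisfy a stable functional limit theorem, and how much is allowed if such a theorem is to be inherited by the $Z_j$. Dependence will be measured by
\[
\rho(n)=\sup\{|\mathrm{corr}(f,g)|\colon f\in L^2(\sigma(\xi_j\colon j\le0)),\ g\in L^2(\sigma(\xi_j\colon j\ge n))\}.
\]
The sequence is $\rho$-mixing if $\rho(n)\to0$. Weak convergence in $\D$ with the Skorohod topologies is denoted by $\overset{J_1}{\Longrightarrow}$ and $\overset{M_1}{\Longrightarrow}$; see \cite{whitt02}.

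For finite variance the picture is classical. \cite{ibragimov75} proved the central limit theorem for $\rho$-mixing sequences whose partial sums have variance tending to infinity, under either of two hypotheses: a finite moment of order $2+\delta$, or the rate
\begin{equation}\label{e:rate}
\sum_{i\ge1}\rho(2^i)<\infty .
\end{equation}
\cite{bradley87} showed that \eqref{e:rate} cannot be relaxed when only second moments are assumed.

To describe the stable case, suppose that for some $\alpha\in(0,2)$, $p_+\in[0,1]$, and a slowly varying $\ell$,
\begin{equation}\label{e:tail}
\Pr(|\xi_1|>x)=x^{-\alpha}\ell(x)\quad\text{and}\quad\lim_{x\to\infty}\frac{\Pr(\xi_1>x)}{\Pr(|\xi_1|>x)}=p_+ .
\end{equation}
Put $b_n=\inf\{x\colon\Pr(|\xi_1|>x)\le1/n\}$ and $c_n=\E(\xi_1I(|\xi_1|\le b_n))$. Independent variables with this marginal law satisfy
\begin{equation}\label{e:flt}
\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_j-c_n)\overset{J_1}{\Longrightarrow}X(t),
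\end{equation}
where $X$ is an $\alpha$-stable L\'evy process, and
\begin{equation}\label{e:pp}
\sum_{j\ge1}\delta_{(j/n,\,\xi_j/b_n)}\overset{d}{\longrightarrow}\mathcal N\quad\text{on}\quad[0,\infty)\times([-\infty,\infty]\setminus\{0\}),
\end{equation}
where $\mathcal N$ is the Poisson process of jumps of $X$. For a stationary sequence, Theorem~3.1 of \cite{tyran10a}, whose sufficiency part goes back to \cite{durrettresnick78}, states that \eqref{e:flt} holds if and only if \eqref{e:pp} holds and the small values are negligible:
\begin{equation}\label{e:sv}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr(W_n(\varepsilon)>\delta)=0\quad\text{for all}\quad\delta>0,
\end{equation}
where
\[
W_n(\varepsilon)=\frac1{b_n}\max_{1\le l\le n}\Bigl|\sum_{j=1}^l\bigl(\xi_jI(|\xi_j|\le\varepsilon b_n)-\E(\xi_jI(|\xi_j|\le\varepsilon b_n))\bigr)\Bigr|.
\]
Condition \eqref{e:sv} is automatic for $\alpha<1$. For $\alpha\ge1$, conditions of this kind are the hard ones to check in the limit theorems of \cite{davis83}, \cite{jakubowskikobus89}, \cite{davishsing95} and \cite{basrak12}. The standard sufficient condition in terms of maximal correlation is again \eqref{e:rate}; see \cite{tyran10a}. Thus the second half of Ibragimov's theorem has a stable counterpart.

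Our first result gives a counterpart of the first half. The moment condition is placed on the number of exceedances
\[
N_n=\sum_{j=1}^nI(|\xi_j|>b_n),
\]
whose mean tends to $1$. It turns out that $\rho(n)$ need not even tend to zero.

\begin{theorem}\label{th:1}
Let $\alpha\in[1,2)$.
\begin{enumerate}
\item[(i)] Let $\{\xi_j\}$ be strictly stationary and satisfy \eqref{e:tail}. Suppose that $\sup_n\E N_n^p<\infty$ for some $p\in(\alpha,2]$ and that
\begin{equation}\label{e:angle}
\rho(k)<\sin\frac{\pi(p-\alpha)}{2\alpha(p-1)}\quad\text{for some}\quad k\ge1.
\end{equation}
Then there are $C,\kappa>0$ such that $\limsup_n\|W_n(\varepsilon)\|_p\le C\varepsilon^\kappa$ for all $\varepsilon\in(0,1]$. In particular, \eqref{e:sv} holds, and \eqref{e:flt} is equivalent to \eqref{e:pp}.
\item[(ii)] For $p=2$ the constant in \eqref{e:angle} equals $|\cos(\pi/\alpha)|$ and is optimal. There is a strictly stationary sequence satisfying \eqref{e:tail} and \eqref{e:pp}, with all moments of $N_n$ bounded and $\rho(1)\le|\cos(\pi/\alpha)|$, for which $b_n^{-1}\sum_{j=1}^n(\xi_j-c_n)$ converges to a law that is not stable.
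\end{enumerate}
\end{theorem}

\begin{remark}
Under \eqref{e:rate} the variance of $N_n$ is bounded \citep[Theorem~1.1]{shao95}, so part (i) contains the known criterion. The bound on $W_n(\varepsilon)$ does not use \eqref{e:pp}, so it also applies when the extremes form clusters. The example in (ii) contains a Gaussian component with Hurst index $1/\alpha$. For functions of Gaussian sequences, the competition between the Hurst index and $1/\alpha$ was found by \cite{slyheyde08}. Part (i) shows that, for $p=2$, no stationary sequence violates \eqref{e:sv} with a smaller maximal correlation than this Gaussian example.
\end{remark}

The variance of $N_n$ is also bounded under the usual condition $D'$ of extreme value theory:
\begin{equation}\label{e:dprime}
\lim_{k\to\infty}\limsup_{n\to\infty}\,n\sum_{j=2}^{[n/k]}\Pr(|\xi_1|>\varepsilon b_n,\ |\xi_j|>\varepsilon b_n)=0\quad\text{for all}\quad\varepsilon>0.
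\end{equation}
For linear processes we assume that
\begin{equation}\label{e:csum}
\sum_{k\in\Z}|a_k|^r<\infty,\quad\text{where}\quad 0<r\le1,\ r<\alpha,
\end{equation}
and we look for the conclusion
\begin{equation}\label{e:m1}
\frac1{b_n}\sum_{j=1}^{[nt]}(Z_j-Ac_n)\overset{M_1}{\Longrightarrow}AX(t).
\end{equation}
The $J_1$ topology is too strong here, even for independent innovations \citep{avramtaqqu92}.

\begin{corollary}\label{c:1}
Let $\{\xi_j\}$ be strictly stationary and satisfy \eqref{e:tail} and \eqref{e:dprime} with $\alpha\in[1,2)$. Suppose that it is $\rho$-mixing or, more generally, strongly mixing with $\rho(k)<|\cos(\pi/\alpha)|$ for some $k$. Then \eqref{e:flt} holds, and \eqref{e:m1} holds for all nonnegative coefficients satisfying \eqref{e:csum}.
\end{corollary}
\begin{proof}
Strong mixing and \eqref{e:dprime} imply \eqref{e:pp}; see \cite{davis83} and \cite{tyran10a}. By \eqref{e:dprime}, for some fixed $m$ the number of exceedances of $b_n$ in a block of length $[n/m]$ has a bounded second moment. Hence so does $N_n$, and Theorem~\ref{th:1} gives \eqref{e:flt} and $\limsup_n\|W_n(1)\|_2<\infty$. Under \eqref{e:tail}, these two properties imply \eqref{e:m1}, by Theorem~1 of \cite{tyran10b}.
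\end{proof}

The next result is the stable counterpart of Bradley's theorem. It also shows that the restriction $p>\alpha$ cannot be replaced by $p\ge\alpha$ in the statement that $\rho$-mixing with no rate suffices.

\begin{theorem}\label{th:2}
Let $\alpha\in[1,2)$ and let $R(n)$ be a positive nonincreasing sequence with $\sum_iR(2^i)=\infty$. There is a strictly stationary $\rho$-mixing sequence with $\rho(n)\le R(n)$ for all $n\ge1$ which satisfies \eqref{e:tail}, \eqref{e:pp} and $\sup_n\E N_n^\alpha<\infty$, and whose partial sums have no nondegenerate limit law under any centering and normalization.
\end{theorem}

Consequently, for $\alpha\in[1,2)$ and a positive nonincreasing $R$, conditions \eqref{e:tail}, \eqref{e:pp} and $\rho\le R$ imply \eqref{e:flt} if and only if $\sum_iR(2^i)<\infty$.

We turn to the second question. \cite{peligradutev06} showed that an invariance principle is inherited by linear processes with absolutely summable coefficients when the normalized maxima of the partial sums have bounded expectations. \cite{tyran10b} developed this approach for stable limits, and her Corollary~2 covers innovations satisfying \eqref{e:rate} together with conditions on the truncated second moment. Our last theorem removes both assumptions and identifies the critical value of the maximal correlation. Define
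\[
\psi(s)=\frac{\Gamma(1-s/2)^2}{\Gamma(1-s)},\qquad 0<s<1 .
\]
This function is continuous and decreases from $1$ to $0$.

\begin{theorem}\label{th:3}
Let $0<r<\alpha\le2$.
\begin{enumerate}
\item[(i)] Let $\{\xi_j\}$ be strictly stationary, let $b_n>0$ be any sequence regularly varying with index $1/\alpha$, and let $c_n$ be any sequence with $c_n/b_n\to0$. Suppose that
\[
X_n(t):=\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_j-c_n)\overset{M_1}{\Longrightarrow}X(t)
\]
for some process $X$, and that $\rho(k)<\psi(r/\alpha)$ for some $k\ge1$. Then $\sup_n\E\sup_{t\le1}|X_n(t)|^q<\infty$ for some $q>r$. Moreover, if $r\le1$, if \eqref{e:csum} holds, and if the $a_k$ are nonnegative or $X$ has continuous paths, then \eqref{e:m1} holds.
\item[(ii)] Let $r\le1$ and $\rho>\psi(r/\alpha)$. There is a strictly stationary, absolutely regular sequence with $\rho(2)\le\rho$ and with finite moments of all orders less than $\alpha$, which satisfies \eqref{e:flt} with $b_n=n^{1/\alpha}$, $c_n=0$ and a symmetric $\alpha$-stable L\'evy process $X$, and for which \eqref{e:m1} fails for some nonnegative coefficients satisfying \eqref{e:csum}.
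\end{enumerate}
\end{theorem}

Part (i) applies to every $\rho$-mixing sequence. It also covers Brownian limits: the invariance principle with normalization $\sqrt n$ passes to all linear processes with absolutely summable coefficients if $\rho(k)<\Gamma(3/4)^2/\sqrt\pi=0.847\ldots$ for some $k$, and no larger constant has this property.

Theorem~\ref{th:1} is proved in Section~\ref{s:1} by applying a bound from prediction theory to each level of the $\xi_j$ on its own time scale. Theorem~\ref{th:2} is proved in Section~\ref{s:2}, where we construct large clusters with small maximal correlation. Theorem~\ref{th:3} is proved in Section~\ref{s:3} by means of a sharp bound on the clustering of rare events. Throughout, $C$ denotes a finite constant whose value may change.

\section{Proof of Theorem \ref{th:1}}\label{s:1}

The first lemma is a quantitative form of the argument of \cite{helsonszego60}. The usual doubling of block lengths would give a larger exponent.

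\begin{lemma}\label{l:hs}
Let $0<d<1/2$ and let $\{Y_j\}$ be a strictly stationary, centered, square integrable sequence with $\rho(1)\le\sin\pi d$. Then, with $C$ depending only on $d$,
\[
\bigl\|\max_{1\le l\le M}|Y_1+\dots+Y_l|\bigr\|_2\le CM^{1/2+d}\|Y_1\|_2,\qquad M\ge1 .
\]
\end{lemma}
\begin{proof}
Write $\rho=\sin\pi d$ and let $\mu\ne0$ be the spectral measure on the unit circle. Under the isometry $Y_j\mapsto z^j$, the hypothesis gives
\[
\Bigl|\int zP_1P_2\,d\mu\Bigr|\le\rho\|P_1\|_{L^2(\mu)}\|P_2\|_{L^2(\mu)}
\]
for complex polynomials $P_1,P_2$, and hence for their uniform limits. A nonzero polynomial $P$ is the product of a finite Blaschke product $B$ and a polynomial $O$ with no zeros in the open disc. Taking $P_1=B\sqrt O$ and $P_2=\sqrt O$, we get $|\int zP\,d\mu|\le\rho\int|P|\,d\mu$. By the Hahn--Banach theorem there is a function $h$ with $|h|\le\rho$ and $\int z^j(1-h)\,d\mu=0$ for all $j\ge1$.

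For $|w|<1$ put
\[
U(w)=\int\frac{1-|w|^2}{|z-w|^2}\,\mu(dz),\qquad F(w)=\int\frac{1-|w|^2}{|z-w|^2}(1-h(z))\,\mu(dz).
\]
Then $F$ is analytic and $|F-U|\le\rho U$. Hence $F$ has no zeros and $|\arg F|\le\pi d$, so that $F^{1/(2d)}$ has a nonnegative real part. The Schwarz lemma gives
\[
(1-\rho)U(w)\le|F(w)|\le|F(0)|\Bigl(\frac{1+|w|}{1-|w|}\Bigr)^{2d}\le(1+\rho)\E Y_1^2\Bigl(\frac2{1-|w|}\Bigr)^{2d}.
\]
Take $w=1-1/M$. For $|z|=1$ we have $|1+z+\dots+z^{M-1}|\,|z-w|\le3$. Therefore
\[
\E(Y_1+\dots+Y_M)^2\le9MU(w)\le CM^{1+2d}\E Y_1^2 .
\]
Finally, let $M=2^m$. Each partial sum is a sum over dyadic blocks, with at most one block of each length. Hence the $L^2$ norm of the maximum is at most
\[
C\|Y_1\|_2\sum_{i=0}^m2^{(m-i)/2}2^{i(1/2+d)}\le CM^{1/2+d}\|Y_1\|_2 .
\]
General $M$ follows by monotonicity.
\end{proof}

\begin{lemma}\label{l:block}
Suppose that $\rho(k)\le\sin\pi d$ with $0<d<1/2$. Let $1<p\le2$ and $\theta=1/p+2d(1-1/p)$. Then, for all bounded Borel functions $g$ and all $n\ge m\ge k$,
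\[
\Bigl\|\max_{1\le l\le n}\Bigl|\sum_{j=1}^l\bigl(g(\xi_j)-\E g(\xi_j)\bigr)\Bigr|\Bigr\|_p\le C\Bigl(\frac nm\Bigr)^\theta\Bigl\|\sum_{j=1}^m|g(\xi_j)|\Bigr\|_p,
\]
where $C$ depends only on $d$ and $p$.
\end{lemma}
\begin{proof}
For a function $f$ of $(\xi_1,\dots,\xi_m)$, let $f_i$ be its shift by $2mi$. The first maximal correlation coefficient of $\{f_i\}$ is at most $\rho(k)$. The sublinear operator
\[
f\mapsto\max_{l\le M}\Bigl|\sum_{0\le i<l}(f_i-\E f)\Bigr|
\]
has norm at most $2M$ on $L^1$, and at most $CM^{1/2+d}$ on $L^2$ by Lemma~\ref{l:hs}. By the Marcinkiewicz interpolation theorem, its norm on $L^p$ is at most $CM^\theta$.

Cut the positive integers into blocks of length $m$, and apply this bound separately to the sums over even and over odd blocks. The remaining incomplete block is bounded by the largest of at most $n/m+1$ variables distributed as $\sum_{j=1}^m|g(\xi_j)-\E g(\xi_j)|$. This contributes at most $2(n/m+1)^{1/p}\|\sum_{j=1}^m|g(\xi_j)|\|_p$, and $1/p\le\theta$.
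\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(i)]
By \eqref{e:angle} we can choose $d$ with
\[
0<d<\frac{p-\alpha}{2\alpha(p-1)}\le\frac12\quad\text{and}\quad\rho(k)\le\sin\pi d .
\]
The exponent $\theta$ in Lemma~\ref{l:block} is then less than $1/\alpha$. Fix $\theta'\in(\theta,1/\alpha)$. The sequence $b_n$ is nondecreasing and regularly varying with index $1/\alpha$. By Potter's bounds, there is $m_0\ge k$ such that $b_{2m}\le C(m/n)^{\theta'}b_n$ for $m_0\le m\le n$.

Put $m_i=2^im_0$, fix $\varepsilon\in(0,1]$, and let $n$ be large. Then
\[
xI(|x|\le\varepsilon b_n)=xI(|x|\le b_{m_0})+\sum_ig_i(x),\qquad g_i(x)=xI\bigl(b_{m_i}<|x|\le\min\{b_{2m_i},\varepsilon b_n\}\bigr),
\]
where the sum is over $i\ge0$ with $b_{m_i}<\varepsilon b_n$. For large $n$ these indices satisfy $m_i\le\min\{1,2\varepsilon^\alpha\}n$.

We apply Lemma~\ref{l:block} with $m=m_0$ to the first term and with $m=m_i$ to $g_i$. Since $\sum_{j\le m_i}|g_i(\xi_j)|\le b_{2m_i}N_{m_i}$, we obtain
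\[
\|W_n(\varepsilon)\|_p\le\frac{Cn^\theta}{b_n}+C\sup_m\|N_m\|_p\sum_i\Bigl(\frac{m_i}n\Bigr)^{\theta'-\theta}\le\frac{Cn^\theta}{b_n}+C\varepsilon^{\alpha(\theta'-\theta)} .
\]
The first term tends to zero as $n\to\infty$.
\end{proof}

All our examples are built from independent components, as is customary for counterexamples under $\rho$-mixing \citep[see][]{bradley87}. We use the Cs\'aki--Fischer theorem \citep[see][Theorem~5.1]{bradley05}: if the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then the maximal correlation between $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of the maximal correlations between $\mathcal A_i$ and $\mathcal B_i$.

From now on $\{\eta_j\}$ denotes an i.i.d.\ sequence with characteristic function $e^{-|u|^\alpha}$, independent of the other components.

\begin{lemma}\label{l:pert}
Let $\alpha<2$ and let $\{\zeta_j\}$ be strictly stationary, with $\zeta_1$ symmetric and $\Pr(|\zeta_1|>y)=o(y^{-\alpha})$. Then $\xi_j=\eta_j+\zeta_j$ satisfies \eqref{e:tail} and \eqref{e:pp}, with $b_n\sim cn^{1/\alpha}$ for some $c>0$ and $c_n=0$. If in addition
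\[
N_n^\zeta(\varepsilon):=\sum_{j=1}^nI(|\zeta_j|>\varepsilon b_n)\to0\quad\text{in }L^2\text{ for every }\varepsilon>0,
\]
then \eqref{e:dprime} holds.
\end{lemma}
\begin{proof}
Both tails of $\xi_1$ are equivalent to those of $\eta_1$, and $\max_{j\le nT}|\zeta_j|/b_n\to0$ in probability for every $T$. This gives the first assertion.

The expression in \eqref{e:dprime} is the expected number of pairs $i<i'$ with $1\le i\le n$ and $i'-i<[n/k]$ such that $|\xi_i|$ and $|\xi_{i'}|$ both exceed $\varepsilon b_n$. Pairs for which $|\eta_i|$ and $|\eta_{i'}|$ both exceed $\varepsilon b_n/2$ contribute at most $C/k$. In any other pair, one of $|\zeta_i|,|\zeta_{i'}|$ exceeds $\varepsilon b_n/2$. By the Cauchy--Schwarz inequality, the expected number of such pairs tends to zero.
\end{proof}

Note that, in the setting of this lemma,
\begin{equation}\label{e:split}
N_n\le\sum_{j=1}^nI(|\eta_j|>b_n/2)+N_n^\zeta(1/2),
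\end{equation}
and the first term on the right has bounded moments of all orders.

\begin{proof}[Proof of Theorem~\ref{th:1}(ii)]
Let $1<\alpha<2$ and $d=1/\alpha-1/2$, so that $\sin\pi d=|\cos(\pi/\alpha)|$. Let $\{\zeta_j\}$ be the centered Gaussian sequence with spectral density $f(z)=|1-z|^{-2d}$. The function $F(z)=\cos(\pi d)(1-z)^{-2d}$ belongs to the Hardy space $H^1$. On the circle, $|F|=\cos(\pi d)f$ and $|\arg F|\le\pi d$, which gives $|f-F|\le\sin(\pi d)f$. Thus, for polynomials $P_1,P_2$,
\[
\Bigl|\int zP_1P_2f\Bigr|=\Bigl|\int zP_1P_2(f-F)\Bigr|\le\sin(\pi d)\int|P_1P_2|f,
\]
where the integrals are with respect to arc length. For Gaussian families, the maximal correlation equals the supremum of correlations between linear combinations \citep{kolmogorovrozanov60}. Hence $\rho(1)\le\sin\pi d$ for $\{\zeta_j\}$, and so also for $\xi_j=\eta_j+\zeta_j$. If $\alpha=1$, the required bound on $\rho(1)$ is trivial, and we let all $\zeta_j$ be equal to one standard normal variable.

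In both cases Lemma~\ref{l:pert} applies. We have $N_n^\zeta(\varepsilon)\le nI(\max_{j\le n}|\zeta_j|>\varepsilon b_n)\to0$ in every $L^p$, $p<\infty$, so \eqref{e:split} shows that all moments of $N_n$ are bounded. The variance of $\zeta_1+\dots+\zeta_n$ is asymptotic to a positive multiple of $n^{2/\alpha}$. Therefore $b_n^{-1}\sum_{j\le n}\xi_j$ converges to the convolution of an $\alpha$-stable law and a nondegenerate normal law, which is not stable.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{s:2}

By a \emph{cluster} we mean a random finite set $D_0\subset\Z$ with $\min D_0=0$ and $\E\max D_0<\infty$, which has the same law as its mirror image $\max D_0-D_0$. Given a rate $\lambda>0$, define a measure on the finite subsets of $\Z$ by
\[
\nu(\{D\})=\lambda\sum_{u\in\Z}\Pr(u+D_0=D).
\]
It is invariant under shifts and reflections. Let $\Pi_D$ be independent Poisson variables with means $\nu(\{D\})$. The associated \emph{cluster process} is the stationary sequence $J_j=\sum_{D\ni j}\Pi_D$. Each $J_j$ is Poisson with mean $\lambda\E|D_0|$.

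For a fixed $n\ge1$, write $D^-=D\cap(-\infty,0]$ and $D^+=D\cap[n,\infty)$. When these sets are nonempty, put
\[
\sigma^-=-\max D^-,\qquad\sigma^+=\min D^+-n .
\]
The following lemma combines Schur's test with the Cs\'aki--Fischer theorem.

\begin{lemma}\label{l:schur}
Suppose that there is a positive function $w$ on $\{0,1,\dots\}$ such that, for every nonempty finite $F\subset(-\infty,0]$,
\begin{equation}\label{e:schur}
\int_{\{D^-=F,\ D^+\ne\emptyset\}}w(\sigma^+)\,d\nu\le\rho\,w(-\max F)\,\nu(D^-=F).
\end{equation}
Then the cluster process satisfies $\rho(n)\le\rho$.
\end{lemma}
\begin{proof}
Let $g,h$ be functions of finite sets which vanish at $\emptyset$. On $\{D^-\ne\emptyset,D^+\ne\emptyset\}$, the Cauchy--Schwarz inequality, \eqref{e:schur} and its mirror image give
\begin{equation}\label{e:bil}
\begin{split}
\int|g(D^-)h(D^+)|\,d\nu&\le\Bigl(\int g(D^-)^2\frac{w(\sigma^+)}{w(\sigma^-)}\,d\nu\int h(D^+)^2\frac{w(\sigma^-)}{w(\sigma^+)}\,d\nu\Bigr)^{1/2}\\
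&\le\rho\,\|g(D^-)\|_{L^2(\nu)}\|h(D^+)\|_{L^2(\nu)} .
\end{split}
\end{equation}
It is enough to bound the maximal correlation between the restrictions of $J$ to two finite windows, one in $(-\infty,0]$ and one in $[n,\infty)$. The family $\mathcal R$ of sets meeting at least one of the windows has finite measure. For $N>\nu(\mathcal R)$ put $\epsilon=\nu(\mathcal R)/N$. Consider the random set which equals $D\in\mathcal R$ with probability $\nu(\{D\})/N$ and is empty otherwise.

Let $G$ and $H$ be functions of its traces on the two windows. After subtracting constants, we may assume that they vanish on the empty trace. Then $(\E G)^2\le\epsilon\E G^2$, the same holds for $H$, and $\E|GH|\le\rho\|G\|_2\|H\|_2$ by \eqref{e:bil}. Hence the two traces have maximal correlation at most $(\rho+\epsilon)/(1-\epsilon)$.

By the Cs\'aki--Fischer theorem, the same bound holds for the restrictions to the two windows of the sum of the indicator functions of $N$ independent copies of the random set. As $N\to\infty$, these integer-valued vectors converge jointly in law to the restrictions of $J$. The bound on covariances of bounded functions passes to the limit.
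\end{proof}

\begin{remark}\label{r:beta}
Consider countably many independent cluster processes for which the numbers $\lambda\E\max D_0$ have a finite sum. This sum is the expected number of sets meeting both $(-\infty,0]$ and $[1,\infty)$. By dominated convergence, the probability that some set meets both $(-\infty,0]$ and $[n,\infty)$ tends to zero. Outside this event, the past and the future agree with functions of two disjoint families of the variables $\Pi_D$. Hence the processes are jointly absolutely regular.
\end{remark}

We now construct arbitrarily large clusters that respect a given rate with a divergent dyadic sum.

\begin{lemma}\label{l:tree}
Let $R\le1$ be as in Theorem~\ref{th:2}. There are clusters of bounded diameter, with arbitrarily large mean size $K=\E|D_0|$ and with $\E|D_0|^2\le2K^2$, whose cluster processes satisfy $\rho(n)\le R(n)$ for all $n\ge1$ and all rates $\lambda$.
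\end{lemma}
\begin{proof}
Put $q_k=R(3\cdot8^k)/50$. Since $R$ is monotone, $\sum_kq_k=\infty$. A $0$-cluster is a single point. For $k\ge1$, a $k$-cluster begins with a $(k-1)$-cluster. With probability $1-q_k$ it ends there. With probability $q_k$ we append an independent $(k-1)$-cluster, and the distance from the last point of the first part to the first point of the second is uniform on $\{8^k,\dots,2\cdot8^k-1\}$. We call this distance a gap of level $k$. All choices are independent, and the law of a $k$-cluster is mirror symmetric.

A $k$-cluster has mean size $K_k=\prod_{l\le k}(1+q_l)$, which tends to infinity. The second moment $V_k$ of its size satisfies $V_k=(1+q_k)V_{k-1}+2q_kK_{k-1}^2$, so $V_k\le2K_k^2$ by induction. A $k$-cluster has at most $2^{k-l}$ gaps of level $l$. Hence its diameter is less than $3\cdot8^k$, and the square roots of its gaps add up to at most $5\cdot8^{k/2}$.

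Let $D_0$ be an $m$-cluster. We verify \eqref{e:schur} with $w(j)=(j+1)^{-1/2}$. Condition $\nu$ on $D^-=F$ and put $i=-\max F$. Let $E_k$ be the event that $D^+\ne\emptyset$ and that the highest level of a gap between $\max F$ and $\min D^+$ is $k$. On $E_k$ these two points lie in the first and the second part of one $k$-cluster, so
\begin{equation}\label{e:range}
i+n+\sigma^+<3\cdot8^k .
\end{equation}

Condition also on the rest of the $(k-1)$-cluster containing $\max F$. For each $t$, the probability that this $(k-1)$-cluster is followed by a gap of level $k$ and length $t$ is at most $2q_k8^{-k}$. Indeed, the only information about what follows it is that $\max F$ is not followed by a gap of length at most $i$. If $i<8^k$, this imposes no further condition. If $8^k\le i<2\cdot8^k$, it imposes a condition of probability at least $1-q_k\ge1/2$. If $i\ge2\cdot8^k$, it excludes a gap of level $k$.

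The shape of the second part is independent of the length $t$ of the gap. Fix this shape. Different values of $t$ give different positions of $n$ relative to it, and on $E_k$ the number $\sigma^+$ is the distance from $n$ to its first point in $[n,\infty)$. We sum $w(\sigma^+)$ over these positions. By \eqref{e:range}, those up to the first point of the shape contribute at most $2(3\cdot8^k)^{1/2}$. Those in an inner gap of length $t'$ contribute at most $2\sqrt{t'}$. The total is at most
\[
2(3\cdot8^k)^{1/2}+10\cdot8^{(k-1)/2}\le8\cdot8^{k/2}.
\]
Thus the conditional expectation of $w(\sigma^+)I(E_k)$ is at most $16q_k8^{-k/2}$. By \eqref{e:range}, only levels with $3\cdot8^k>i+n$ occur, and for these $q_k\le R(n)/50$. Summing over such $k$ gives at most
\[
\frac{16}{50}\cdot\frac{\sqrt3}{1-8^{-1/2}}\,R(n)(i+1)^{-1/2}\le R(n)w(i).
\]
Lemma~\ref{l:schur} completes the proof.
\end{proof}

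\begin{lemma}\label{l:sum}
Let $1\le\alpha<2$ and let $x_t$, $t\ge1$, satisfy $x_{t+1}\ge2x_t\ge2$. Let $J^{t,+},J^{t,-}$, $t\ge1$, be independent cluster processes, where $J^{t,+}$ and $J^{t,-}$ have the same cluster and rate. Let $\nu_t$ and $\mu_t$ be the measure and the mean of the cluster process $J^t=J^{t,+}+J^{t,-}$. If $x_t^\alpha\mu_t\to0$, then
\begin{equation}\label{e:zeta}
\zeta_j=\sum_tx_t(J_j^{t,+}-J_j^{t,-})
\end{equation}
satisfies $\Pr(|\zeta_1|>y)=o(y^{-\alpha})$. Moreover, for $1\le p\le2$, $n\ge1$ and $y>0$,
\begin{equation}\label{e:count}
\Bigl\|\sum_{j=1}^nI(|\zeta_j|>y)\Bigr\|_p\le C\sum_t\min\Bigl\{1,\frac{x_t^2}{y^2}\Bigr\}\Bigl(n\mu_t+\Bigl(\int|D\cap[1,n]|^p\,d\nu_t\Bigr)^{1/p}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Since $\sum_t\mu_t<\infty$, the series \eqref{e:zeta} has finitely many nonzero terms almost surely. By Chebyshev's inequality and the geometric growth of $x_t$,
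\[
\Pr(|\zeta_1|>y)\le\sum_{x_t>y}\mu_t+y^{-2}\sum_{x_t\le y}x_t^2\mu_t=o(y^{-\alpha}).
\]
The sums $\sum_{x_t\le y}(x_t/y)^{1/2}$ are bounded, so H\"older's inequality gives
\[
I(|\zeta_j|>y)\le\sum_{x_t>y}J_j^t+\Bigl(\sum_{x_t\le y}\frac{x_t}yJ_j^t\Bigr)^3\le\sum_{x_t>y}J_j^t+C\sum_{x_t\le y}\frac{x_t^2}{y^2}(J_j^t)^3 .
\]
The variable $(J_j^t)^3-J_j^t$ vanishes unless $J_j^t\ge2$, so its $L^2$ norm is at most $C\mu_t$. It remains to estimate
\[
\sum_{j\le n}J_j^t=\sum_D|D\cap[1,n]|\,\Pi_D,
\]
which has mean $n\mu_t$. We have $\E|\Pi_D-\E\Pi_D|^p\le3\E\Pi_D$, because $|x|^p\le|x|+x^2$. The von Bahr--Esseen inequality now yields \eqref{e:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Decreasing $R$ if necessary, we may assume that $R\le1$ and $R(n)\to0$. By Lemma~\ref{l:tree}, choose clusters $D_{0,l}$, $l\ge1$, whose mean sizes satisfy $K^{(l+1)}\ge2K^{(l)}$.

The construction proceeds in stages $m=1,2,\dots$, each with an integer $n_m$. For each $l\le m$, stage $m$ contains a pair of cluster processes with cluster $D_{0,l}$, rate $1/(mn_m)$, and amplitude $x=n_m^{1/\alpha}/K^{(l)}$. We let $n_m$ grow so fast that the following hold.
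\begin{enumerate}
\item[(a)] The amplitudes of all stages, arranged in increasing order, satisfy $x_{t+1}\ge2x_t\ge2$.
\item[(b)] The largest possible diameter of $D_{0,1},\dots,D_{0,m}$ is $o(n_m)$.
\item[(c)] The stages before $m$ contribute a term of variance $o(n_m^{2/\alpha})$ to $\sum_{j\le n_m}\zeta_j$, where $\zeta_j$ is given by \eqref{e:zeta}.
\item[(d)] $n_m\sum_{m'>m}K^{(m')}/n_{m'}\to0$.
\end{enumerate}
Condition (c) can be met because $\alpha<2$ and the variance in question is at most $n_m$ times a constant determined by the earlier stages.

Put $\xi_j=\eta_j+\zeta_j$. By Lemma~\ref{l:tree} and the Cs\'aki--Fischer theorem, $\rho(n)\le R(n)$. For the component $t$ belonging to $(m,l)$ we have $n_m=(K^{(l)}x_t)^\alpha$, so
\[
\mu_t=\frac{2K^{(l)}}{mn_m}\le\frac2mx_t^{-\alpha}
\]
and
\[
\int|D\cap[1,n]|^\alpha\,d\nu_t\le\int|D\cap[1,n]|\,|D|^{\alpha-1}\,d\nu_t=\frac{2n\,\E|D_{0,l}|^\alpha}{mn_m}\le4nx_t^{-\alpha}.
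\]
Lemmas~\ref{l:sum} and~\ref{l:pert} give \eqref{e:tail} and \eqref{e:pp}. Take $p=\alpha$ and $y=b_n/2$ in \eqref{e:count}. Since $n\le Cy^\alpha$ for large $n$, the right-hand side is at most
\[
C\sum_t\min\{1,(x_t/y)^2\}\bigl((y/x_t)^\alpha+y/x_t\bigr),
\]
which is bounded by (a). By \eqref{e:split}, $\sup_n\E N_n^\alpha<\infty$.

Now consider $n_m^{-1/\alpha}\sum_{j\le n_m}\xi_j$. The earlier stages are negligible by (c). By (d), the later stages vanish on $[1,n_m]$ with probability tending to one. By (b), with probability tending to one, every set of stage $m$ that meets $[1,n_m]$ is contained in it. Stage $m$ may therefore be replaced by a compound Poisson variable with characteristic function
\[
\exp\Bigl(-\frac2m\sum_{l=1}^m\E(1-\cos uT_l)\Bigr),\qquad T_l=\frac{|D_{0,l}|}{K^{(l)}} .
\]
We have $\E T_l=1$ and $\E T_l^2\le2$. Along a subsequence, the averages of the laws of $T_1,\dots,T_m$ therefore converge to the law of a variable $T$ with $\E T=1$. Along this subsequence the normalized sums converge to the law with characteristic function
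\[
\exp\bigl(-|u|^\alpha-2\E(1-\cos uT)\bigr).
\]
The second term in the exponent is bounded and not identically zero, so this law is not stable. On the other hand, every nondegenerate limit law of the centered and normalized sums of a strongly mixing stationary sequence is stable \citep[Theorem~18.1.1]{ibragimovlinnik71}; the normalizing constants necessarily tend to infinity here, because of the summands $\eta_j$. By the convergence of types theorem, no such limit exists for $\{\xi_j\}$.
\end{proof}

\section{Proof of Theorem \ref{th:3}}\label{s:3}

Suppose that an event is unlikely to occur at any of $M$ consecutive times. Under independence, its probability is then $O(1/M)$. The next lemma gives the exponent that remains under a bound on the maximal correlation.

\begin{lemma}\label{l:hit}
Let $0<s<1$ and $\rho<\psi(s)$. There are $\delta\in(0,1/2)$, $C<\infty$ and an integer $L$, depending only on $s$ and $\rho$, with the following property. If $\{I_j\}$ is a strictly stationary $\{0,1\}$-valued sequence with $\rho(1)\le\rho$, and if $M\ge1$ is an integer with $\Pr(\max_{1\le j\le LM}I_j=1)\le\delta$, then
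\[
\Pr(I_0=1)\le CM^{-s}.
\]
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1/2)$ with $\rho':=\rho+\delta<\psi(s)$. Put $g(x)=x^{-s/2}I(1\le x\le L)$ and
\[
h(t)=\rho'\int_0^tg(x)^2\,dx-\int_0^tg(x)g(t-x)\,dx .
\]
The function $h$ is bounded and vanishes on $[0,1]$. Since
\[
\int_0^\infty y^{-s/2}(1+y)^{s-2}\,dy=\frac{\psi(s)}{1-s},
\]
we have, as $L\to\infty$,
\[
\int_0^\infty h(t)t^{s-2}\,dt=\frac{\rho'\log L}{1-s}-\int_1^L\!\!\int_1^L\frac{(xy)^{-s/2}}{(x+y)^{2-s}}\,dx\,dy=\frac{\rho'-\psi(s)+o(1)}{1-s}\log L .
\]
Fix an integer $L$ for which this integral is negative, and denote its value by $-\kappa$.

Let $f(t)=\Pr(I_0=I_t=1,\ I_j=0\text{ for }0<j<t)$ for $t\ge1$, and let
\[
\sigma^-=\min\{i\ge0\colon I_{-i}=1\},\qquad\sigma^+=\min\{j\ge0\colon I_{1+j}=1\}.
\]
By the recurrence theorem, $\sum_tf(t)=\Pr(I_0=1)$, and almost surely $\sigma^-$ and $\sigma^+$ are both finite or both infinite. By stationarity,
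\[
\Pr(\sigma^-=i,\ \sigma^+=j)=f(i+j+1).
\]
For $0<c\le M$ and $0<u<1$ put
\[
G=g\Bigl(\frac{\sigma^-+u}c\Bigr),\qquad H=g\Bigl(\frac{\sigma^++1-u}c\Bigr),
\]
with $g(\infty)=0$. The variable $G$ is a function of $\{I_j\colon j\le0\}$ and $H$ is a function of $\{I_j\colon j\ge1\}$. Each is nonzero with probability at most $\delta$. Hence
\[
\E GH\le\rho\|G\|_2\|H\|_2+\E G\,\E H\le\rho'\|G\|_2\|H\|_2\le\frac{\rho'}2(\E G^2+\E H^2).
\]
Integrating over $u\in(0,1)$ gives
\[
\sum_tf(t)\int_0^tg\Bigl(\frac xc\Bigr)g\Bigl(\frac{t-x}c\Bigr)dx\le\rho'\sum_tf(t)\int_0^tg\Bigl(\frac xc\Bigr)^2dx,
\]
that is, $\sum_tf(t)h(t/c)\ge0$.

We multiply the last inequality by $c^{-s}$ and integrate over $c\in(0,M]$. For $1\le t\le M$,
\[
\int_0^Mh(t/c)c^{-s}\,dc=t^{1-s}\int_{t/M}^\infty h(x)x^{s-2}\,dx=-\kappa t^{1-s}\le-\kappa .
\]
For $t>M$ the integral is at most $CM^{1-s}$. It follows that
\[
\kappa\sum_{t\le M}f(t)\le CM^{1-s}\sum_{t>M}f(t).
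\]
Finally, $M\sum_{t>M}f(t)\le\Pr(\sigma^-<M)\le1$. The last two bounds give $\sum_tf(t)\le CM^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(i)]
Choose $s\in(r/\alpha,1)$ with $\rho(k)<\psi(s)$, and take $\delta$ and $L$ from Lemma~\ref{l:hit} with $\rho=\rho(k)$. Put
\[
Q_n=\max_{1\le l\le n}\Bigl|\sum_{j=1}^l(\xi_j-c_n)\Bigr|.
\]
The sequence $Q_n/b_n$ is tight, so there is $K$ with $\Pr(Q_n>Kb_n)\le\delta$ for all $n$. For $N\ge n$ the events $\{Q_n\le Kb_n\}$ and $\{Q_N\le Kb_N\}$ intersect, since $\delta<1/2$. Hence
\[
n|c_N-c_n|\le K(b_n+b_N).
\]
Let $n\ge k$, $M\ge1$ and $N=2nLM$. Let $I_i$ be the indicator that $Q_n$, computed from $\xi_{2ni+1},\dots,\xi_{2ni+n}$, exceeds $K(b_n+3b_N)$. The sequence $\{I_i\}$ is stationary, and its first maximal correlation coefficient is at most $\rho(k)$. On $\{Q_N\le Kb_N\}$ we have $I_i=0$ for $0\le i<LM$. Lemma~\ref{l:hit} therefore gives
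\[
\Pr\bigl(Q_n>K(b_n+3b_{2nLM})\bigr)\le CM^{-s}.
\]
Fix $q,q'$ with $r<q<q'<s\alpha$. By Potter's bounds, $b_{2nLM}\le CM^{s/q'}b_n$ for all $M\ge1$ and all large $n$. Thus $\Pr(Q_n>xb_n)\le Cx^{-q'}$ for all $x>0$ and all large $n$. In particular $\E|\xi_1|^q<\infty$, which takes care of the remaining $n$. This proves that $\sup_n\E(Q_n/b_n)^q<\infty$.

The passage to linear processes now follows \cite{peligradutev06} and \cite{tyran10b}. Assume \eqref{e:csum}. The series \eqref{e:lin} converges absolutely almost surely, because $\E|\xi_1|^r<\infty$. Put
\[
X_{n,i}(t)=\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_{j-i}-c_n).
\]
For fixed $i$, the uniform distance between $X_{n,i}(t)$ and $X_n(\max\{0,t-i/n\})$ tends to zero in probability. Hence the processes $X_{n,i}$, $|i|\le m$, converge jointly to $(X,\dots,X)$ in the product of the $M_1$ topologies. Addition is $M_1$-continuous at functions with no common jumps of opposite signs \citep[Theorem~12.7.3]{whitt02}. Under either assumption on $a_k$ and $X$, it follows that
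\[
\sum_{|i|\le m}a_iX_{n,i}(t)\overset{M_1}{\Longrightarrow}\Bigl(\sum_{|i|\le m}a_i\Bigr)X(t).
\]
Since $r\le1$, for every integer $T\ge1$ we have
\[
\E\sup_{t\le T}\Bigl|\sum_{|i|>m}a_iX_{n,i}(t)\Bigr|^r\le T\,\E(Q_n/b_n)^r\sum_{|i|>m}|a_i|^r .
\]
This tends to zero as $m\to\infty$, uniformly in $n$. Theorem~4.2 of \cite{billingsley68} gives \eqref{e:m1}.
\end{proof}

The extremal examples come from renewal sets with heavy-tailed gaps. Poisson superpositions of such sets are familiar from the stable processes of \cite{rosinskisamorodnitsky96}. We choose the gap law so that Schur's test holds with equality before truncation.

Fix $s\in(0,1)$. Let $Y$ have the beta distribution with parameters $s/2$ and $1-s$, and let $\tau$ be a positive integer-valued variable with
\[
\Pr(\tau>i)=v(i):=\E Y^i\asymp(i+1)^{s-1},\qquad i\ge0 .
\]
For integers $M,n\ge1$, an \emph{$(M,n)$-cluster} starts at $0$ and has successive gaps $n\tau_1,n\tau_2,\dots$, where the $\tau_i$ are independent copies of $\tau$. It stops just before the first $\tau_i$ that exceeds $M$. Its size is geometric, and its law is mirror symmetric. By Wald's identity,
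\begin{equation}\label{e:ren}
K:=\E|D_0|=\frac1{v(M)}\asymp M^{1-s},\qquad\E\max D_0\le nK\sum_{i<M}v(i)\le CnM .
\end{equation}

\begin{lemma}\label{l:ren}
For all $M$, $n$ and all rates, the process of $(M,n)$-clusters satisfies $\rho(1)\le\psi(s)$.
\end{lemma}
\begin{proof}
The restrictions of the process to the residue classes modulo $n$ are independent processes of $(M,1)$-clusters. By the Cs\'aki--Fischer theorem, it is enough to consider $(M,1)$-clusters.

Let $w(j)=\Gamma(j+1-s/2)/j!$, so that $\sum_jw(j)y^j=\Gamma(1-s/2)(1-y)^{s/2-1}$. Since $\Pr(\tau=i+j+1)=\E(Y^{i+j}(1-Y))$, we obtain, with $B$ denoting the beta function,
\[
\frac1{v(i)}\sum_{j\ge0}\Pr(\tau=i+j+1)w(j)=\Gamma(1-s/2)\frac{B(i+s/2,\,1-s/2)}{B(i+s/2,\,1-s)}=\psi(s)w(i).
\]
Consider \eqref{e:schur} at lag $1$, with $\max F=-i$. Given the points of $D$ up to $-i$, the event $D^-=F$ means that the next gap exceeds $i$ or is absent. This has probability $v(\min\{i,M\})\ge v(i)$. The event that moreover $\sigma^+=j$ has probability at most $\Pr(\tau=i+j+1)$. Hence \eqref{e:schur} holds with $\rho=\psi(s)$.
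\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(ii)]
Choose $s<r/\alpha$ with $\psi(s)\le\rho$. For $l\ge1$, let $J^l$ be independent processes of $(M_l,n_l)$-clusters with rates $2^{-l}/(n_lM_l)$. Let $\mu_l=\E J_0^l$ and put
\[
\pi_l=n_l\mu_l,\qquad m_l=\lceil1/\pi_l\rceil,\qquad e_l=(2^{-l}/m_l)^{1/r},\qquad y_l=2^{-l}(n_lM_l)^{1/\alpha}.
\]
By \eqref{e:ren}, $\pi_l\asymp2^{-l}M_l^{-s}$, and $\pi_l$ does not depend on $n_l$. For fixed $l$, the ratio $e_ly_l/n_l^{1/\alpha}$ does not depend on $n_l$ either, and it is of order $M_l^{1/\alpha-s/r}$. This exponent is positive, so we can choose $M_l$ with
\begin{equation}\label{e:big}
\pi_l\le1\quad\text{and}\quad e_ly_l\ge l\,n_l^{1/\alpha}.
\end{equation}
We then choose increasing integers $n_l\ge M_l$ so large that $y_l\ge1$ and $y_l^{\alpha l/(l+1)}\mu_l\le4^{-l}$. Define
\[
\zeta_j=\sum_ly_lJ_j^l,\qquad\xi_j=\eta_j+\zeta_j-\zeta_{j-1}.
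\]
For $0<q\le2$ we have $\E(J_0^l)^q\le2\mu_l$. Hence $\zeta_j$ and $\xi_j$ have finite moments of all orders less than $\alpha$. Lemma~\ref{l:ren} and the Cs\'aki--Fischer theorem give $\rho(2)\le\psi(s)$. Absolute regularity follows from \eqref{e:ren} and Remark~\ref{r:beta}.

To obtain \eqref{e:flt}, it is enough to show that $N^{-1/\alpha}\max_{1\le j\le N}\zeta_j\to0$ in probability. Put
\[
\Delta_{l,N}=y_lN^{-1/\alpha}\max_{1\le j\le N}J_j^l .
\]
If $N\le n_lM_l$, then by \eqref{e:ren} the expected number of sets of the $l$th process meeting $[1,N]$ is at most $C2^{-l}$. If $N>n_lM_l$, we use $\E(J_0^l-1)_+^2\le\mu_l^2$ and $\alpha\le2$ to get
\[
\E\Delta_{l,N}\le y_lN^{-1/\alpha}\bigl(1+\sqrt N\mu_l\bigr)\le2^{-l}\bigl(1+\sqrt{n_lM_l}\,\mu_l\bigr)\le2^{1-l}.
\]
Thus $\E\min\{1,\Delta_{l,N}\}\le C2^{-l}$ for all $N$. For fixed $l$ this expectation tends to zero as $N\to\infty$, since $J_0^l\in L^2$. Summing over $l$ and using dominated convergence proves the claim.

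It remains to choose the coefficients. The sum of $J^l$ over $n_l$ consecutive integers is Poisson with mean $\pi_l$. The process $J^l$ is absolutely regular and $1-e^{-m_l\pi_l}>1/2$. We can therefore find a set $G_l$ of $m_l$ widely spaced positive integers, disjoint from $G_1,\dots,G_{l-1}$, such that
\[
\Pr\bigl(J^l_{j-k}\ge1\text{ for some }1\le j\le n_l\text{ and }k\in G_l\bigr)\ge\frac12 .
\]
Put $a_k=e_l$ for $k\in G_l$, $l\ge1$, and $a_k=0$ otherwise. Then $\sum_ka_k^r=\sum_l2^{-l}=1$. The variables $V_j=\sum_ka_k\zeta_{j-k}$ are finite sums or convergent series of nonnegative terms. By \eqref{e:big},
\[
\Pr\bigl(\max_{1\le j\le n_l}V_j\ge l\,n_l^{1/\alpha}\bigr)\ge\frac12 .
\]
Now
\[
\sum_{j=1}^NZ_j=\sum_{j=1}^N\sum_ka_k\eta_{j-k}+V_N-V_0 .
\]
By part (i) applied to $\{\eta_j\}$, the maximum over $N\le n$ of the absolute value of the first term is $O(n^{1/\alpha})$ in probability. Hence $n^{-1/\alpha}\max_{N\le n}|\sum_{j\le N}Z_j|$ is not tight, and \eqref{e:m1} fails.
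\end{proof}

\section{Final remarks}\label{s:final}

The sequence in Theorem~\ref{th:1}(ii) satisfies \eqref{e:dprime}, but it is not strongly mixing. It therefore does not show that the constant in Corollary~\ref{c:1} is optimal. Renewal clusters show that some restriction on $\rho$ is needed there, even for absolutely regular sequences.

\begin{proposition}\label{p:beta}
Let $1<\alpha<2$ and $\rho>\psi(2-2/\alpha)$. There is a strictly stationary, absolutely regular sequence with $\rho(1)\le\rho$ which satisfies \eqref{e:tail} and \eqref{e:dprime}, but not \eqref{e:flt}.
\end{proposition}
\begin{proof}
Choose $s<2-2/\alpha$ with $\psi(s)\le\rho$ and put $\gamma=1-s$, so that $\alpha\gamma>2-\alpha$. In \eqref{e:zeta}, let $J^{t,\pm}$ be processes of $(M_t,n_t)$-clusters with mean size $K_t$ and rate $1/L_t$, where $L_t=2^tn_tM_t$. Let $x_t=L_t^{1/\alpha}/K_t$, so that $x_t^\alpha\mu_t=2K_t^{1-\alpha}$.

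The expected number of points of such a cluster within distance $n$ to the right of a given point is at most $1/v([n/n_t])\le C(1+n/n_t)^\gamma$. Writing $z=nx_t^{-\alpha}$, we get
\[
\int|D\cap[1,n]|^2\,d\nu_t\le CzK_t^{1-\alpha}\bigl(1+(2^tzM_tK_t^{-\alpha})^\gamma\bigr).
\]
By \eqref{e:ren}, $K_t^{1-\alpha}(M_tK_t^{-\alpha})^\gamma\asymp M_t^{\gamma(2-\alpha-\alpha\gamma)}$, and this exponent is negative. We can thus choose $M_t\to\infty$, independently of $n_t$, so that for $p=2$ the last factor in the $t$th term of \eqref{e:count} is at most $2^{-t}(z+z^{1/2})$ for all $n$. We then let $n_t$ grow so fast that $x_{t+1}\ge2x_t\ge2$ and that the components other than the $t$th are negligible in $L_t^{-1/\alpha}\sum_{j\le L_t}\zeta_j$, as in (c) and (d) in the proof of Theorem~\ref{th:2}.

Put $\xi_j=\eta_j+\zeta_j$. Lemma~\ref{l:ren} and the Cs\'aki--Fischer theorem give $\rho(1)\le\rho$, and Remark~\ref{r:beta} gives absolute regularity. With $y=\varepsilon b_n$, the bound \eqref{e:count} yields
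\[
\|N_n^\zeta(\varepsilon)\|_2\le C\sum_t2^{-t}\min\bigl\{(y/x_t)^{\alpha/2},(x_t/y)^{2-\alpha}\bigr\}\to0,
\]
where $C$ depends on $\varepsilon$. Hence \eqref{e:tail} and \eqref{e:dprime} hold, by Lemmas~\ref{l:sum} and~\ref{l:pert}.

By \eqref{e:ren}, the probability that a set of the $t$th component crosses an endpoint of $[1,L_t]$ is at most $C2^{-t}$. The normalized sizes $|D_0|/K_t$ converge in law to a standard exponential variable $T$. Therefore $L_t^{-1/\alpha}\sum_{j\le L_t}\xi_j$ converges to the law with characteristic function $\exp(-|u|^\alpha-2\E(1-\cos uT))$, which is not stable.
\end{proof}

For $1<\alpha<2$, the best constant in Corollary~\ref{c:1} thus lies between $|\cos(\pi/\alpha)|$ and $\Gamma(1/\alpha)^2/\Gamma(2/\alpha-1)$. Both bounds tend to zero as $\alpha\to2$, and their ratio tends to $2$. We have not determined its exact value. We also do not claim that the constant in \eqref{e:angle} is optimal for $p<2$, and Theorem~\ref{th:3} leaves open the boundary case $\inf_k\rho(k)=\psi(r/\alpha)$. Finally, the optimality in Theorem~\ref{th:3} refers to innovations with an unrestricted marginal law. A larger constant may be admissible if one also assumes \eqref{e:tail} and $n\Pr(|\xi_1|>b_n)\to1$; for $\alpha<1$ and the truncated mean as centering, no condition on the dependence is then needed, by Theorem~1 of \cite{tyran10b}.

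\begin{thebibliography}{99}

\bibitem[Avram and Taqqu(1992)]{avramtaqqu92}
Avram, F., Taqqu, M.S., 1992. Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. Ann. Probab. 20, 483--503.

\bibitem[Basrak et~al.(2012)]{basrak12}
Basrak, B., Krizmani\'c, D., Segers, J., 2012. A functional limit theorem for dependent sequences with infinite variance stable limits. Ann. Probab. 40, 2008--2033.

\bibitem[Billingsley(1968)]{billingsley68}
Billingsley, P., 1968. Convergence of Probability Measures. Wiley, New York.

\bibitem[Bradley(1987)]{bradley87}
Bradley, R.C., 1987. The central limit question under $\rho$-mixing. Rocky Mountain J. Math. 17, 95--114.

\bibitem[Bradley(2005)]{bradley05}
Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107--144.

\bibitem[Davis(1983)]{davis83}
Davis, R.A., 1983. Stable limits for partial sums of dependent random variables. Ann. Probab. 11, 262--269.

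\bibitem[Davis and Hsing(1995)]{davishsing95}
Davis, R.A., Hsing, T., 1995. Point process and partial sum convergence for weakly dependent random variables with infinite variance. Ann. Probab. 23, 879--917.

\bibitem[Durrett and Resnick(1978)]{durrettresnick78}
Durrett, R., Resnick, S.I., 1978. Functional limit theorems for dependent variables. Ann. Probab. 6, 829--846.

\bibitem[Helson and Szeg\H{o}(1960)]{helsonszego60}
Helson, H., Szeg\H{o}, G., 1960. A problem in prediction theory. Ann. Mat. Pura Appl. 51, 107--138.

\bibitem[Ibragimov(1975)]{ibragimov75}
Ibragimov, I.A., 1975. A note on the central limit theorems for dependent random variables. Theory Probab. Appl. 20, 135--141.

\bibitem[Ibragimov and Linnik(1971)]{ibragimovlinnik71}
Ibragimov, I.A., Linnik, Yu.V., 1971. Independent and Stationary Sequences of Random Variables. Wolters-Noordhoff, Groningen.

\bibitem[Jakubowski and Kobus(1989)]{jakubowskikobus89}
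Jakubowski, A., Kobus, M., 1989. $\alpha$-stable limit theorems for sums of dependent random vectors. J. Multivariate Anal. 29, 219--251.

\bibitem[Kolmogorov and Rozanov(1960)]{kolmogorovrozanov60}
Kolmogorov, A.N., Rozanov, Yu.A., 1960. On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208.

\bibitem[Peligrad and Utev(2006)]{peligradutev06}
Peligrad, M., Utev, S., 2006. Invariance principle for stochastic processes with short memory. In: High Dimensional Probability. IMS Lecture Notes Monogr. Ser. 51, pp. 18--32.

\bibitem[Rosi\'nski and Samorodnitsky(1996)]{rosinskisamorodnitsky96}
Rosi\'nski, J., Samorodnitsky, G., 1996. Classes of mixing stable processes. Bernoulli 2, 365--377.

\bibitem[Shao(1995)]{shao95}
Shao, Q.-M., 1995. Maximal inequalities for partial sums of $\rho$-mixing sequences. Ann. Probab. 23, 948--965.

\bibitem[Sly and Heyde(2008)]{slyheyde08}
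Sly, A., Heyde, C., 2008. Nonstandard limit theorem for infinite variance functionals. Ann. Probab. 36, 796--805.

\bibitem[Tyran-Kami\'nska(2010a)]{tyran10a}
Tyran-Kami\'nska, M., 2010a. Convergence to L\'evy stable processes under some weak dependence conditions. Stochastic Process. Appl. 120, 1629--1650.

\bibitem[Tyran-Kami\'nska(2010b)]{tyran10b}
Tyran-Kami\'nska, M., 2010b. Functional limit theorems for linear processes in the domain of attraction of stable laws. Statist. Probab. Lett. 80, 975--981.

\bibitem[Whitt(2002)]{whitt02}
Whitt, W., 2002. Stochastic-Process Limits. Springer, New York.

\end{thebibliography}

\end{document}
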